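# Optimal Exponent, Radius and Depth for the Covering Numbers of PQC-induced Function Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The covering number of a concept class is the number of hypotheses that a brute-force learner has to try. For parameterized quantum circuits (PQCs) with $\log n$ parameters and constant frequency width, Barthe et al. [BRGD25] bounded it by $n^{\log\log n+O(1)}$ and conjectured that it is polynomial. Santolla [San26] refuted the conjecture with circuits of depth $O(\log n)$ whose $L^2$-covering number is $n^{\Omega(\log\log n)}$ at every sufficiently small fixed radius.

We make this theorem optimal in its exponent, its radius and its depth. We construct circuits of depth $O(\log\log n)$, using each parameter once, whose covering number is $n^{(1/2-o(1))\log\log n}$ at every fixed radius $\varepsilon<1$. No circuit of constant frequency width improves on the constant $1/2$. Superpolynomial covering numbers occur precisely when $1-\varepsilon=n^{-o(1)}$. At depth $D$ the largest covering number is $n^{\Theta(\min\{D,\log\log n\})}$, so at fixed radius the conjecture holds for all circuits of depth $D$ exactly when $D$ is bounded.

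## Contents

1. Introduction
2. Preliminaries
3. A Shallow Construction of the Coded-Probe Family
4. A Cover Lower Bound for the Coded-Probe Family
5. A Cover Upper Bound for Arbitrary Circuits
6. A Cover Upper Bound for Shallow Circuits
7. Proof of the Main Theorem
8. Conclusion

## 1 Introduction

### 1.1 Background

A PQC maps a classical input to the expectation value of an observable. As its trainable parameters vary, it sweeps out a concept class, which can be studied in the Probably Approximately Correct (PAC) framework [Val84].

Barthe et al. [BRGD25] gave an efficient quantum learner for such classes when there are $\log n$ parameters, each used a bounded number of times. They asked whether a simpler method would suffice, namely testing a polynomial list of hypotheses that approximates every concept. The length of the shortest such list is a covering number. In this paper we determine how it depends on the number of parameters, the required accuracy and the circuit depth.

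### 1.2 Established Bounds for PQC-induced Concept Classes

Write $p=\log n$ for the number of parameters. A parameter grid with spacing of order $\varepsilon/p$ gives a cover of size $n^{\log\log n+O(1)}$ [BRGD25]. Caro et al. [CHC⁺22] proved entropy bounds of the same order, $p\log p$, for general trainable local gates.

The closest earlier result is due to Santolla [San26]. His signed-probe circuits have depth $\Theta(\log n)$ and covering number $\Omega(n^{c\log\log n})$ for some $c>0$ and all sufficiently small fixed $\varepsilon$. The volume argument given there allows any $c<1/2$, so the best constant was known to lie between $1/2$ and $1$. Signed-probe functions have norm $1/\sqrt2$, and one ball of any larger radius contains them all.

More recently, Senge [Sen26, §10.30.1] announced that circuits with $T$ trainable two-qubit gates can shatter $\Theta(T\log T)$ points at constant margin. That statement also concerns the order of growth and leaves the leading constant open.

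Fix $L\ge1$. Let $\mathcal N^*(n,\varepsilon)$ be the largest $L^2(\mu)$-covering number over all PQCs with $\log n$ parameters and frequency width at most $L$, all observables of norm at most one, and all input distributions $\mu$. Let $\mathcal N^*_D(n,\varepsilon)$ be the same quantity for circuits of depth at most $D$. Precise definitions are in Section 2.

**Theorem 1 (Optimal Bounds for the Covering Number of PQCs).**

**(a) Exponent.** *There is a family of PQCs with $\log n$ parameters, depth $O(\log\log n)$ and frequency width one, measured by $Z$ on a single qubit, such that for every fixed $\varepsilon\in(0,1)$*
$$\mathcal N\big(\mathcal C^{\rm PQC},L^2(\mathcal X),\varepsilon\big)\ \ge\ n^{(\frac12-o(1))\log\log n}.$$
*Conversely, $\mathcal N^*(n,\varepsilon)\le n^{\frac12\log\log n+O(1)}$ for every fixed $\varepsilon\in(0,1)$.*

**(b) Radius.** *Uniformly for $4\le k\le\log n$,*
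$$n^{\frac12\log k-O(\log\log k)}\ \le\ \mathcal N^*\big(n,\,1-n^{-1/k}\big)\ \le\ n^{\frac12\log k+O(1)}.$$

**(c) Depth.** *There is an absolute constant $D_0$ such that, for every fixed $\varepsilon\in(0,1)$, all large $n$ and uniformly for $D\ge D_0$,*
$$\mathcal N^*_D(n,\varepsilon)=n^{\Theta(\min\{D,\ \log\log n\})}.$$

*All three lower bounds hold with frequency width one and the uniform distribution.*

Part (a) lowers the depth in [San26] exponentially and extends the bound to every nontrivial fixed radius. It also replaces the earlier upper bound by its square root, up to a polynomial factor. Parts (b) and (c) show how far the radius and the depth can be pushed.

For the lower bounds we store a codeword in the rotation angles. Each symbol can be recovered from many disjoint sets of angles, so a single layer of rotations supplies all the multiples of a phase that exact phase estimation [CEMM98] requires. The code is an instance of the private information retrieval codes of Fazeli, Vardy and Yaakobi [FVY15, Lemma 7], taken over $\mathbb Z_Q$. Reading a codeword through phases accumulated along masks also appears, for a sensing problem, in [BCOC26]. The tools behind the upper bounds are credited where they are used.

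Section 2 fixes notation. Section 3 builds the *coded-probe family*, and Section 4 bounds its covering number from below. Sections 5 and 6 prove the upper bounds. Section 7 deduces Theorem 1 and two corollaries.

## 2 Preliminaries

We write $\log$ for the binary logarithm and $\ln$ for the natural one. For simplicity $n=2^p$.

### 2.1 Function Spaces and Covering Numbers

The input space is $\mathcal X=\{0,1\}^n$. The upper bounds hold on every finite input space.

**Definition 2 ($L^2$-norm).** *For a distribution $\mu$ on $\mathcal X$, put $\langle f,g\rangle=\mathbf E_{x\sim\mu}[f(x)g(x)]$ and $\|f\|=\langle f,f\rangle^{1/2}$. We write $L^2(\mathcal X)$ when $\mu$ is uniform.*

**Definition 3 (Covering Number).** *$\mathcal N(\mathcal F,L^2(\mu),\varepsilon)$ is the least number of open balls of radius $\varepsilon$ whose union contains $\mathcal F$. The centres may be arbitrary real functions.*

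To treat small and large radii together, we associate with $\varepsilon\in(0,1)$ the number
$$\tau=\ln\frac1{1-\varepsilon^2}\ \ge\ \varepsilon^2 .$$

### 2.2 Parameterized Quantum Circuits

The symbol $\doteq$ denotes equality up to a global phase. A PQC $U_\alpha(x)$, with $\alpha\in[0,1]^p$, acts on any finite number of qubits and is a product of two kinds of gates:

- *Fixed gates* are unitaries that may depend on $x$ but not on $\alpha$.
- *Trainable gates* have the form $e^{-i\pi\alpha_jP}$, where $P$ is a Pauli string.

**Definition 4 (Width and Depth).** *A PQC has frequency width at most $L$ if each parameter occurs in at most $L$ gates. It has depth at most $D$ if it consists of $D$ layers, each made of gates on disjoint sets of at most two qubits. The positions of the gates and of the parameters do not depend on $x$. No geometric locality is assumed.*

The normalization of the trainable gates is that of [BRGD25]. The gate $R_Z(\pi\alpha_j)$ of [San26] rotates by half our angle. Our results therefore hold in that convention too, with width two in place of width one.

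### 2.3 PQC-induced Concept Classes

**Definition 5 (PQC-induced Concept Class).** *For a Hermitian operator $O$ of norm at most one, let*
$$f_\alpha(x)=\langle0|U_\alpha(x)^\dagger\,O\,U_\alpha(x)|0\rangle,\qquad \mathcal C^{\rm PQC}=\{f_\alpha:\alpha\in[0,1]^p\}.$$

We have $|f_\alpha(x)|\le1$. Conjugation by a trainable gate involves only the factors $1$ and $e^{\pm2\pi i\alpha_j}$. Hence, at width $L$, the map $\alpha\mapsto f_\alpha(x)$ is a trigonometric polynomial of period one and degree at most $L$ in each variable.

## 3 A Shallow Construction of the Coded-Probe Family

The construction depends on a real number $k$ with $2^{16}\le k\le p$. Let $r$ be the largest power of two not exceeding $\sqrt{k/\log k}$. Let $Q=2^q$ be the largest power of two not exceeding $r/\log k$. Then $2\le Q\le r$, and
$$q\le\log k,\qquad \frac Qr\le\frac1{\log k},\qquad r^2\le\frac k{\log k},\qquad Q>\frac{\sqrt k}{4(\log k)^{3/2}}.\tag{1}$$

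### 3.1 Elementary Identities

Choose $Q-1$ distinct directions in the affine plane $\mathbb F_r^2$, and let $\mathcal L$ be the set of lines in these directions. A *block* has one parameter for each point and one for each line of $\mathcal L$. Its size is
$$s=r^2+(Q-1)r\le 2r^2\le p .$$
We encode a word $m=(m_u)_{u\in\mathbb F_r^2}$ over $\mathbb Z_Q$ by setting, modulo one,
$$\alpha_u=-\frac{m_u}Q,\qquad \alpha_\ell=\frac1Q\sum_{u\in\ell}m_u\quad(\ell\in\mathcal L).\tag{2}$$

**Lemma 6.** *For each point $u$ and each $t\in\{0,\dots,Q-1\}$ there is a set $S_{u,t}$ of parameter indices, independent of $m$, such that*
$$\sum_{j\in S_{u,t}}\alpha_j\equiv\frac{t\,m_u}Q\pmod 1 .$$

*Proof.* Let $\ell\in\mathcal L$ pass through $u$. Consider the index $\ell$ together with the points of $\ell$ other than $u$. By (2), their parameters sum to $m_u/Q$ modulo one. The $Q-1$ lines through $u$ meet only at $u$, so these $Q-1$ index sets are pairwise disjoint. Let $S_{u,t}$ be the union of the first $t$ of them. ∎

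### 3.2 The Coded-Probe Family

We use $B=\lfloor p/s\rfloor$ blocks, which together hold $M=Br^2$ symbols. Since $r^2/s\ge1-Q/r$,
$$p-\frac{pQ}r-r^2\ \le\ M\ \le\ p.\tag{3}$$

The input assigns to each block $b$ a point $u_b\in\mathbb F_r^2$ and a string $y_b\in\{0,1\}^q$. This takes $B(2\log r+q)\le Bs\le n$ bits, and the remaining input bits are ignored. We identify elements of $\mathbb Z_Q$ with their $q$-bit expansions.

**Definition 7 (Coded-Probe Family).** *For $m=(m_{b,u})\in\mathbb Z_Q^M$ define*
$$F_m(x)=\prod_{b=1}^B(-1)^{\,y_b\cdot m_{b,u_b}},$$
*where the dot is the inner product of bit strings. Put $\mathcal F_{p,k}=\{F_m:m\in\mathbb Z_Q^M\}$.*

### 3.3 The Construction

**Proposition 8.** *There is a PQC with $p$ parameters, frequency width one, $p^{O(1)}$ qubits and depth $O(\log k)$ whose concept class, for a Pauli observable, contains $\mathcal F_{p,k}$. With depth $O(\log p)$ the observable can be $Z$ on one qubit.*

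*Proof.* The blocks act in parallel on separate qubits, and leftover parameters act on idle qubits. We describe one block.

Load $u$ and $y$ into the computational basis. Prepare a $q$-qubit register in the state $Q^{-1/2}\sum_t|t\rangle$.

Next apply a reversible classical circuit $V$ that writes the indicator vector of $S_{u,t}$ on $s$ fresh qubits. This map has at most $3\log r$ input bits and at most $2r^2$ output bits, so we can evaluate it from its truth table:

1. Make $r^{O(1)}$ copies of each input bit with CNOT trees.
2. For each output bit and each assignment on which it equals one, test for that assignment on private copies, using NOT gates and a Toffoli tree.
3. Add the results for each output bit with a CNOT tree.

A Toffoli gate is a product of a constant number of two-qubit gates. Thus $V$ has depth $O(\log r)$ and uses $r^{O(1)}$ qubits.

Apply $e^{-i\pi\alpha_jZ}\doteq\operatorname{diag}(1,e^{2\pi i\alpha_j})$ to the $j$-th indicator qubit for every $j$, and then apply $V^\dagger$. All work qubits return to zero. If $\alpha$ is given by (2), Lemma 6 shows that the register is now, up to a global phase, in the state
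$$Q^{-1/2}\sum_{t=0}^{Q-1}e^{2\pi i\,t\,m_u/Q}|t\rangle .$$
The inverse Fourier transform on $\mathbb Z_Q$ maps this state exactly to $|m_u\rangle$. Its standard circuit has depth $O(q)$ when the gate on qubits $a\le a'$ is scheduled at time $a+a'$, with the Hadamard gates counted as $a=a'$.

Finally, compute $y\cdot m_u \bmod 2$ into an output qubit, in depth $O(q)$. The product of the $Z$ operators on the $B$ output qubits has expectation $F_m(x)$. A further CNOT tree of depth $O(\log p)$ collects this parity on one qubit. ∎

## 4 A Cover Lower Bound for the Coded-Probe Family

In this section $\mu$ is uniform, and $d(m,m')$ is the number of symbols in which $m$ and $m'$ differ.

**Lemma 9 (Correlation between Coded Probes).** *We have $\|F_m\|=1$ and*
$$0\le\langle F_m,F_{m'}\rangle\le e^{-d(m,m')/r^2}.$$

*Proof.* Averaging the $b$-th factor of $F_mF_{m'}$ over $y_b$ gives one if $m_{b,u_b}=m'_{b,u_b}$, and zero otherwise. Suppose the words differ in $d_b$ symbols of block $b$. Independence of the blocks gives
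$$\langle F_m,F_{m'}\rangle=\prod_b\Big(1-\frac{d_b}{r^2}\Big)\le\exp\Big(-\sum_b\frac{d_b}{r^2}\Big).\qquad∎$$

All pairwise distances are at most $\sqrt2$, so a packing argument says nothing at radii close to one. We instead bound directly how many functions one ball can contain.

**Theorem 10 (Covering Number Lower Bound for the Coded-Probe Family).** *If $\varepsilon\in(0,1)$ and $2^{16}\le k\le p/(\tau+2)$, then*
$$\mathcal N(\mathcal F_{p,k},L^2(\mathcal X),\varepsilon)\ \ge\ \left(\frac{\sqrt k}{64(\log k)^{3/2}}\right)^{p}.$$

*Proof.* Let $\mathcal S$ be a nonempty set of words whose functions lie in one open ball of radius $\varepsilon$, and let $\bar F$ be the average of these functions. The average minimizes the mean squared distance, so
$$1-\|\bar F\|^2=\frac1{|\mathcal S|}\sum_{m\in\mathcal S}\|F_m-\bar F\|^2<\varepsilon^2 .$$
Hence $\|\bar F\|^2>e^{-\tau}$.

Put $d_0=r^2(\tau+1)$. At most $2^MQ^{d_0}$ words lie within distance $d_0$ of a given word. Expanding $\|\bar F\|^2$ and applying Lemma 9 gives
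$$e^{-\tau}<\|\bar F\|^2\le\frac{2^MQ^{d_0}}{|\mathcal S|}+e^{-\tau-1}.$$
Therefore
$$|\mathcal S|\le2e^\tau\,2^MQ^{d_0}\le4^pQ^{d_0},$$
where we used $M\le p$ and $\log(2e^\tau)\le2(\tau+2)\le p$.

There are $Q^M$ words in total. By (3), (1) and the assumption $k(\tau+2)\le p$,
$$\log\mathcal N\ \ge\ q(M-d_0)-2p\ \ge\ qp-\frac{qQ}r\,p-qr^2(\tau+2)-2p\ \ge\ (q-4)p .$$
The last inequality of (1) completes the proof. ∎

## 5 A Cover Upper Bound for Arbitrary Circuits

We use a classical sampling inequality that goes back to Bernstein and M. Riesz. See [BKS⁺23] for recent work on multivariate inequalities of this kind.

**Lemma 11.** *Let $g$ be a real trigonometric polynomial on $\mathbb R^p$, of period one and degree at most $d$ in each variable. Let $J>2d$ be an integer and $G=\{0,1/J,\dots,(J-1)/J\}^p$. Then*
$$\max_G|g|\ \ge\ \cos(\pi d/J)^p\,\max_{\mathbb R^p}|g| .$$

*Proof.* First let $p=1$, and normalize so that $g(t_0)=\max|g|=1$. The Bernstein–Szegő inequality [BE95, §5.1] states that $|g'|\le2\pi d\sqrt{1-g^2}$. Thus $\arccos g$ is $2\pi d$-Lipschitz. Modulo one, some grid point lies within $1/(2J)$ of $t_0$, and there $g\ge\cos(\pi d/J)$.

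For general $p$, start at a maximum of $|g|$ and use the one-variable case to move the coordinates onto the grid one at a time. ∎

The idea is to apply this lemma to distances and correlations between concepts, viewed as functions of the parameters. Each coordinate then costs a loss that is quadratic in the grid spacing.

**Theorem 12 (General Upper Bound).** *For every PQC with $p$ parameters and frequency width at most $L$, every $\mu$ and every $\varepsilon\in(0,1)$,*
$$\mathcal N(\mathcal C^{\rm PQC},L^2(\mu),\varepsilon)\ \le\ 2\Big(27L\max\big\{1,\sqrt{p/\tau}\big\}\Big)^p .$$
*The cover does not depend on $\mu$.*

*Proof.* Take
$$J=\big\lceil8\pi L\max\{1,\sqrt{p/\tau}\}\big\rceil,\qquad \kappa=\cos(2\pi L/J)^p .$$
Since $\cos t\ge e^{-t^2}$ for $|t|\le1$, we have $\kappa\ge e^{-\tau/16}$. Fix $\alpha$.

*Case $\tau\le1$.* The function $g(\beta)=1-\frac14\|f_\alpha-f_\beta\|^2$ has degree at most $2L$ in each variable. It takes values in $[0,1]$, and $g(\alpha)=1$. Lemma 11 gives $\beta\in G$ with $g(\beta)\ge\kappa$, so
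$$\|f_\alpha-f_\beta\|^2\le4(1-\kappa)\le\frac\tau4<1-e^{-\tau}=\varepsilon^2 .$$
The functions $f_\beta$ with $\beta\in G$ therefore form a cover.

*Case $\tau>1$.* Apply Lemma 11 with $d=2L$ to $g(\beta)=\langle f_\alpha,f_\beta\rangle$. It gives $\beta\in G$ and a sign $\sigma$ with $\sigma\langle f_\alpha,f_\beta\rangle\ge\kappa\|f_\alpha\|^2$. Hence
$$\Big\|f_\alpha-\frac{\sigma\kappa}2f_\beta\Big\|^2\le(1-\kappa^2)\|f_\alpha\|^2+\frac{\kappa^2}4\le1-\frac34e^{-\tau/8}<1-e^{-\tau}=\varepsilon^2 .$$
The functions $\pm\frac\kappa2f_\beta$ with $\beta\in G$ therefore form a cover.

In both cases there are at most $2J^p$ centres. ∎

## 6 A Cover Upper Bound for Shallow Circuits

The observable may act on all qubits, so $f_\alpha(x)$ can depend on every parameter even at constant depth. We show that, on a small cube of parameters, the output state for every input can be produced from one state that does not depend on the input. That state lies almost entirely in a space of small dimension, and this limits the covering number.

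Fix a circuit of depth $D\ge1$ and width at most $L$. Give each of its $T\le Lp$ trainable gates a parameter of its own, which can only enlarge the class. Number these gates in order of application.

### 6.1 Overlaps of Output States

Fix $x$ and $\alpha^0\in\mathbb R^T$, and write $\alpha=\alpha^0+\theta/\pi$. Then
$$U_\alpha(x)=U_{\alpha^0}(x)\,e^{-i\theta_TA_T}\cdots e^{-i\theta_1A_1},$$
where $A_j$ is the Pauli operator of gate $j$ conjugated by the preceding layers of $U_{\alpha^0}(x)$. The operator $A_j$ has norm one and acts only on the backward light cone of gate $j$.

Each light cone contains at most $2^D$ qubits, and each qubit lies in the cones of fewer than $2^D$ gates. Form a graph on $\{1,\dots,T\}$ by joining two gates when their cones intersect. This graph does not depend on $x$, and its closed neighbourhoods have at most $\Delta:=4^D$ vertices. A connected set of $l$ vertices is the vertex set of a walk of length $2(l-1)$ from any of its members. So each vertex lies in at most $\Delta^{2(l-1)}$ connected sets of size $l$.

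The overlap of two output states extends to the entire function
$$K(\theta,\phi)=\langle0|e^{i\theta_1A_1}\cdots e^{i\theta_TA_T}\,e^{-i\phi_TA_T}\cdots e^{-i\phi_1A_1}|0\rangle .$$
Zero-free regions for shallow circuits were established in [BGM21] and [MM24]. We prove the version needed here by Dobrushin's induction [Dob96]. Below, $a$ and $b$ are multi-indices in $\mathbb N_0^T$.

**Lemma 13.** *Let $\rho=1/(32\Delta^2)$. The function $K$ has no zeros when all $|\theta_j|,|\phi_j|\le\rho$. In the interior of this polydisc,*
$$K(\theta,\phi)=\exp\Big(\sum_{a,b}c_{ab}\,\theta^a\phi^b\Big),$$
*where $c_{ba}=\overline{c_{ab}}$ and $|c_{ab}|\le(2/\rho)^{|a|+|b|}$. Moreover, $c_{ab}=0$ unless $\operatorname{supp}(a+b)$ is nonempty and connected.*

*Proof.* For a vertex set $S$, let $K_S$ be $K$ with all variables outside $S$ set to zero. Let $\omega_S$ be the sum of those terms of the Taylor series of $K$ whose support is exactly $S$. Then $K_S=\sum_{E\subseteq S}\omega_E$. Expanding the exponentials gives
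$$|\omega_S|\le(e^{2\rho}-1)^{|S|}\le(8\Delta^2)^{-|S|}.$$

If $S$ and $S'$ are disjoint and no edge joins them, their operators act on disjoint qubits of a product state. Hence $K_{S\cup S'}=K_SK_{S'}$, and so $\omega_{S\cup S'}=\omega_S\omega_{S'}$. For $j\in S$, grouping the sets $E$ by the component containing $j$ yields
$$K_S=K_{S\setminus\{j\}}+\sum_{\substack{j\in\Lambda\subseteq S\\ \Lambda\text{ connected}}}\omega_\Lambda\,K_{S\setminus\Lambda^+},\tag{4}$$
where $\Lambda^+$ is the closed neighbourhood of $\Lambda$.

We show by induction on $|S|$, starting from $K_\emptyset=1$, that $K_S\ne0$ and
$$\Big|\frac{K_S}{K_{S\setminus\{j\}}}-1\Big|\le\frac1{2\Delta}\qquad(j\in S).\tag{5}$$
The set $S\setminus\Lambda^+$ is obtained from $S\setminus\{j\}$ by deleting at most $\Delta|\Lambda|$ vertices. The induction hypothesis therefore gives
$$\Big|\frac{K_{S\setminus\Lambda^+}}{K_{S\setminus\{j\}}}\Big|\le\Big(1-\frac1{2\Delta}\Big)^{-\Delta|\Lambda|}\le2^{|\Lambda|}.$$
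By (4), the left side of (5) is at most
$$\sum_{l\ge1}\Delta^{2(l-1)}(4\Delta^2)^{-l}=\frac1{3\Delta^2},$$
which closes the induction.

Summing the principal logarithms of the ratios in (5) gives an analytic branch of $\ln K_S$. It vanishes at the origin and is bounded by $|S|$. For $S=\operatorname{supp}(a+b)$, the number $c_{ab}$ is the coefficient of $\theta^a\phi^b$ in this branch. Cauchy's estimate gives
$$|c_{ab}|\le|S|\,\rho^{-|a|-|b|}\le(2/\rho)^{|a|+|b|}.$$
If $S$ is disconnected, then $\ln K_S$ is a sum over its components, so $c_{ab}=0$. Finally, $K(\phi,\theta)=\overline{K(\theta,\phi)}$ for real arguments, which gives $c_{ba}=\overline{c_{ab}}$. ∎

### 6.2 Reduction to a Small Hilbert Space

Given $\varepsilon\in(0,1)$, put
$$\eta=\Big(\frac\varepsilon4\Big)^4,\qquad\lambda=\Big(\frac\eta{8\Delta^2}\Big)^2 .$$
A *cell* is a cube of side $\lambda\rho/\pi$ in parameter space. We describe the cell centred at $\alpha^0$ by $\theta=(\lambda\rho/2)z$ with $z\in[-1,1]^T$. Write $\psi_z(x)$ and $f_z(x)$ for the output state and the output value.

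The next proof uses the Gram matrix criterion for converting one family of pure states into another, due to Chefles, Jozsa and Winter [CJW04].

**Lemma 14.** *For each cell there are a dimension $d\le e^{\varepsilon^2T}$, unit vectors $\varphi_z\in\mathbb C^d$, and Hermitian $d\times d$ matrices $H_x$ of norm at most one, such that*
$$\big|f_z(x)-\langle\varphi_z|H_x|\varphi_z\rangle\big|\le\varepsilon/2\qquad\text{for all }z\text{ and }x .$$

*Proof.* **Weights.** Let $\mathcal I$ be the set of pairs $(a,b)$ with $a\neq0$, $b\ne0$ and $\operatorname{supp}(a+b)$ connected. Consider the pairs with $|a|+|b|=l$ whose support contains a given vertex. There are at most $\Delta^{2l}$ possible supports, and at most $\binom{3l-1}{l}\le8^l$ pairs on each. The sum of $\lambda^{(|a|+|b|)/2}$ over all pairs in $\mathcal I$ whose support contains that vertex is thus at most $\sum_{l\ge2}\eta^l\le\eta$. Consequently the weights
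$$w_a=\sum_{b:\,(a,b)\in\mathcal I}\lambda^{|a|+|b|}$$
satisfy
$$\sqrt{w_a}\le\eta,\qquad\sum_a\sqrt{w_a}\le\eta T.\tag{6}$$
They do not depend on $x$. Let $\mathcal A=\{a:w_a>0\}$.

**A state independent of the input.** Put $v_a(z)=\sqrt{w_a}\,z^a$ for $a\in\mathcal A$. Let $\nu$ range over the finitely supported maps $\mathcal A\to\mathbb N_0$, and define the coherent state
$$\Phi_z(\nu)=e^{-|v(z)|^2/2}\prod_a\frac{v_a(z)^{\nu_a}}{\sqrt{\nu_a!}} .$$
This is a unit vector in $\ell^2$, and
$$\langle\Phi_z|\Phi_{z'}\rangle=\exp\Big(v(z)\cdot v(z')-\tfrac12|v(z)|^2-\tfrac12|v(z')|^2\Big).$$

Fix $x$. In the variables $z$, the coefficients of Lemma 13 become $\tilde c_{ab}=(\lambda\rho/2)^{|a|+|b|}c_{ab}$, and $|\tilde c_{ab}|\le\lambda^{|a|+|b|}$. Separating the terms with $a=0$ or $b=0$ gives
$$\frac{\langle\Phi_z|\Phi_{z'}\rangle}{\langle\psi_z(x)|\psi_{z'}(x)\rangle}=\overline{h(z)}\,h(z')\,e^{\Gamma(z,z')},\tag{7}$$
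where
$$h(z)=\exp\Big(-\tfrac12|v(z)|^2-\sum_b\tilde c_{0b}z^b\Big),\qquad \Gamma(z,z')=\sum_aw_a\,z^a(z')^a-\sum_{(a,b)\in\mathcal I}\tilde c_{ab}\,z^a(z')^b .$$
All these series converge absolutely.

For every bounded complex sequence $(\xi_a)$, the symmetry of $\mathcal I$ gives
$$\Big|\sum_{\mathcal I}\tilde c_{ab}\,\overline{\xi_a}\,\xi_b\Big|\le\sum_{\mathcal I}\lambda^{|a|+|b|}\,\frac{|\xi_a|^2+|\xi_b|^2}2=\sum_aw_a|\xi_a|^2 .$$
Applying this to finite linear combinations of the sequences $(z^a)_a$ shows that the Hermitian kernel $\Gamma$ is positive semidefinite. By the Schur product theorem so is $e^\Gamma$, and hence so is the kernel (7). The latter equals one on the diagonal, so it is the Gram kernel of some unit vectors $\chi_z(x)$.

The families $\Phi_z$ and $\psi_z(x)\otimes\chi_z(x)$ now have the same inner products. There is therefore an isometry $V_x$ on the closed span of the $\Phi_z$ with
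$$V_x\Phi_z=\psi_z(x)\otimes\chi_z(x).$$
Extend $V_x$ by zero and put $\tilde H_x=V_x^\dagger(O\otimes I)V_x$. Then $\|\tilde H_x\|\le1$ and
$$f_z(x)=\langle\Phi_z|\tilde H_x|\Phi_z\rangle .$$

**Truncation.** Let $E(\nu)=\sum_a\nu_a\ln(1/w_a)$. Under the distribution $|\Phi_z(\nu)|^2$, each $\nu_a$ is Poisson with mean at most $w_a$. By (6) and the inequality $w\ln(1/w)\le\sqrt w$, the mean of $E$ is at most $\eta T$.

Let $\Pi$ project onto the coordinates with $E(\nu)\le\sqrt\eta\,T$. Markov's inequality gives
$$\|(I-\Pi)\Phi_z\|\le\eta^{1/4}=\varepsilon/4 .$$
The rank $d$ of $\Pi$ satisfies
$$d\le e^{\sqrt\eta T}\sum_\nu e^{-E(\nu)}=e^{\sqrt\eta T}\prod_a(1-w_a)^{-1}\le e^{\sqrt\eta T+2\eta T}\le e^{\varepsilon^2T}.$$
Take $\varphi_z=\Pi\Phi_z/\|\Pi\Phi_z\|$ and $H_x=\Pi\tilde H_x\Pi$. The projectors onto $\Phi_z$ and $\varphi_z$ differ in trace norm by $2\|(I-\Pi)\Phi_z\|\le\varepsilon/2$, which proves the lemma. ∎

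### 6.3 The Covering Bound

The last step is a form of Aaronson's theorem on the learnability of quantum states [Aar07]. We obtain it from matrix concentration, in the spirit of [CHY16].

**Theorem 15 (Upper Bound in Terms of Depth).** *There is an absolute constant $C$ such that, for every PQC with $p$ parameters, frequency width at most $L$ and depth at most $D$, every $\mu$ and every $\varepsilon\in(0,1)$,*
$$\mathcal N(\mathcal C^{\rm PQC},L^2(\mu),\varepsilon)\le\big(C\,2^{12D}\varepsilon^{-8}\big)^{Lp}.$$

*Proof.* We use two standard facts about a vector $g=(g_x)$ of independent standard Gaussians.

- Sudakov's inequality [Ver18, §7.4]: for a bounded set $Y$ in Euclidean space, $\mathbf E\sup_{y\in Y}g\cdot y\ge c\,\delta\sqrt{\ln\mathcal N(Y,\ell^2,\delta)}$, where $c>0$ is absolute.
- For Hermitian $d\times d$ matrices $W_x$ with $\|\sum_xW_x^2\|\le1$, we have $\mathbf E\,\lambda_{\max}(\sum_xg_xW_x)\le\sqrt{2\ln d}$ [Tro15, Theorem 4.6.1].

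Fix a cell and apply Lemma 14. Take $W_x=\sqrt{\mu(x)}\,H_x$, and let $Y$ consist of the vectors $(\langle\varphi_z|W_x|\varphi_z\rangle)_x$. Euclidean distance on $Y$ is the $L^2(\mu)$-distance between the functions $x\mapsto\langle\varphi_z|H_x|\varphi_z\rangle$. Moreover, $\sup_{y\in Y}g\cdot y\le\lambda_{\max}(\sum_xg_xW_x)$. The two facts give
$$\ln\mathcal N(Y,\ell^2,\varepsilon/2)\le\frac{8\ln d}{c^2\varepsilon^2}\le\frac{8T}{c^2}.$$
The concepts of one cell can thus be covered by $e^{8T/c^2}$ balls of radius $\varepsilon$.

The cube $[0,1]^T$ is covered by $\lceil\pi/(\lambda\rho)\rceil^T$ cells, and $1/(\lambda\rho)=O(\Delta^6\varepsilon^{-8})$. Since $\Delta^6=2^{12D}$ and $T\le Lp$, the theorem follows. ∎

## 7 Proof of the Main Theorem

*Proof of Theorem 1.* Recall that $t^p=n^{\log t}$ for every $t>0$.

(a) Use the circuit of Proposition 8 with $k=p/\log p$ and a one-qubit observable. Its depth is $O(\log p)=O(\log\log n)$. For fixed $\varepsilon$ and large $p$ we have $2^{16}\le k\le p/(\tau+2)$. Theorem 10 then gives the lower bound
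$$n^{\frac12\log p-2\log\log p-6}.$$
The upper bound is Theorem 12.

(b) Put $y=p/k\ge1$, so that $\varepsilon=1-2^{-y}$ and $\tau=y\ln2-\ln(1+\varepsilon)$. Clearly $\tau\le y$. Also $\tau\ge y/7$: for $y\le2$ use $\tau\ge\ln(4/3)$, and for $y\ge2$ use $\tau\ge(y-1)\ln2$.

Thus $p/\tau\le7k$, and Theorem 12 gives the upper bound. Since $\tau+2\le3y$, Theorem 10 applies with $k/3$ in place of $k$ whenever $k\ge3\cdot2^{16}$, and this gives the lower bound. For smaller $k$ the lower bound is trivial once the implied constant is large enough.

(c) Theorems 15 and 12 give the upper bounds $n^{O(D)}$ and $n^{O(\log\log n)}$. For the lower bound, let $C_0\log k$ bound the depth in Proposition 8, and take
$$k=\min\Big\{2^{D/C_0},\ \frac p{\tau+2}\Big\}.$$
If $D_0$ and $n$ are large enough, Theorem 10 gives a covering number of at least $k^{p/4}=n^{\Omega(\min\{D,\log\log n\})}$. ∎

Barthe et al. phrased their conjecture in terms of approximate agreement on most inputs. It fails even when agreement is required on barely more than half of them.

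**Corollary 16 (Weak Approximation).** *Let $\gamma=n^{-o(1)}$ with $\gamma\le1/2$. There are PQCs with $\log n$ parameters, width one and depth $O(\log\log n)$ with the following property. If for every concept $f$ some $h\in\mathcal H$ satisfies $|f-h|<1$ on at least a $\frac12+\gamma$ fraction of the inputs, then $|\mathcal H|=n^{\omega(1)}$.*

*Proof.* Take $\varepsilon^2=1-\gamma^2$. Then $\tau=o(p)$, so $k=p/(\tau+2)\to\infty$. If $h$ approximates $F_m$ as stated, then $\langle F_m,\operatorname{sgn}h\rangle\ge2\gamma$, where $\operatorname{sgn}0=1$. Hence
$$\|F_m-2\gamma\operatorname{sgn}h\|^2\le1-4\gamma^2<\varepsilon^2 .$$
So $\mathcal H$ yields an $\varepsilon$-cover of $\mathcal F_{p,k}$, and Theorem 10 applies. ∎

For Pauli rotations we also obtain the leading constant in the shattering problem of [Sen26]. Points $x_1,\dots,x_N$ are *shattered with margin $\gamma$* if there are thresholds $t_i$ such that, for each $\sigma\in\{\pm1\}^N$, some concept $f^\sigma$ satisfies $\sigma_i(f^\sigma(x_i)-t_i)\ge\gamma$ for all $i$.

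**Corollary 17 (Shattering).** *Fix $L\geq1$ and $\gamma\in(0,1]$. The largest number of points shattered with margin $\gamma$ by a PQC with $p$ parameters and width at most $L$ is $(\frac12+o(1))\,p\log p$.*

*Proof.* Take $k=p$ in Section 3. If one string $y_b$ is a unit vector and the others are zero, then $F_m(x)$ is the sign given by a single bit of $m$. This shatters $qM$ points with margin one. By (1) and (3),
$$qM\ge(q-2)p=(\tfrac12-o(1))\,p\log p .$$

Conversely, let $\mu$ be uniform on $N$ shattered points, and fix $\delta\in(0,1/2)$. If $\|f^\sigma-h\|<\gamma\sqrt\delta$, then $\sigma_i=\operatorname{sgn}(h(x_i)-t_i)$ for all but at most $\delta N$ indices. One ball of radius $\gamma\sqrt\delta$ thus accounts for at most $2^{H_2(\delta)N}$ sign vectors, where $H_2$ is the binary entropy. Theorem 12 gives
$$(1-H_2(\delta))N\le\tfrac12p\log p+O(p).$$
Let $p\to\infty$ and then $\delta\to0$. ∎

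## 8 Conclusion

For PQCs with $\log n$ parameters and constant frequency width, the largest $L^2$-covering number is $n^{(1/2+o(1))\log\log n}$ at every fixed radius below one. Depth of order $\log\log n$ is necessary and sufficient to reach it. Any unbounded depth already admits superpolynomial covering numbers, while bounded depth forces polynomial ones for every observable of norm at most one.

Some finer questions remain open. The exponents in Theorem 1(b) differ by $O(\log\log k)$, and we have not determined the constant in Theorem 1(c). The proof of Theorem 15 also uses that the wiring does not depend on the input. We do not know whether bounded depth still forces polynomial covering numbers when the input may choose the wiring.
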